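# Precise Regularized Minimax Regret via Laplace's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online learning under logarithmic loss, the minimax regret is the logarithm of a Shtarkov sum. Drmota, Jacquet, Wu and Szpankowski studied this sum for logistic experts with unbounded $d$-dimensional weights, a penalty $\varepsilon\|\mathbf w\|^2$, and $T$ features drawn uniformly from the unit ball. For $\varepsilon$ at least of order $T^{-1/2}$ they determined its first two moments, and hence the average regret up to a vanishing error. Their proof and its recent extension rest on long estimates of oscillatory Fourier integrals. We give a short real-variable proof in every dimension. The claimed main term is exactly a sum over label sequences, and Laplace's method matches this sum with the Shtarkov sum term by term. The only outside result needed is Bernstein's inequality. One further estimate extends the proof to $\varepsilon\ge T^{-2}\log^7T$.

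## I. Introduction

For a smooth class of experts with a compact $d$-dimensional parameter set, the minimax regret under logarithmic loss is $\frac d2\log\frac T{2\pi}+\log\int\sqrt{\det\mathcal I(\mathbf w)}\,d\mathbf w+o(1)$, where $\mathcal I$ is the Fisher information [3]. Drmota, Jacquet, Wu and Szpankowski [1] found a counterpart for logistic regression with *unbounded* weights. The purpose of this paper is to prove their main theorem simply.

The game is as follows. The features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$, called the *design*, lie in the unit ball $\mathcal B_d\subset\mathbb R^d$ and are known in advance. In round $t$ the learner assigns probabilities to the two values of the label $y_t\in\{-1,1\}$, and pays minus the logarithm of the probability given to the value that occurs. A strategy is thus a distribution $Q$ on $\{-1,1\}^T$, with total loss $-\log Q(y^T)$. The expert with weight $\mathbf w\in\mathbb R^d$ uses the distribution

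$$P(y^T|\mathbf x^T,\mathbf w)=\prod_{t=1}^Tp(y_t\langle\mathbf x_t,\mathbf w\rangle),\qquad p(s)=\frac1{1+e^{-s}},$$

and pays an additional penalty $\varepsilon\|\mathbf w\|^2$ with $\varepsilon>0$. The *regularized minimax regret* and the *regularized Shtarkov sum* are

$$r_T^\varepsilon(\mathbf x^T)=\min_Q\max_{y^T}\log\frac{\sup_{\mathbf w}P(y^T|\mathbf x^T,\mathbf w)e^{-\varepsilon\|\mathbf w\|^2}}{Q(y^T)},\tag{1}$$

$$S_\varepsilon(\mathbf x^T)=\sum_{y^T}\sup_{\mathbf w}P(y^T|\mathbf x^T,\mathbf w)e^{-\varepsilon\|\mathbf w\|^2}.\tag{2}$$

The largest ratio in (1) is at least the sum of the numerators, with equality when $Q$ is proportional to them. Hence $r_T^\varepsilon=\log S_\varepsilon$, as in [4]. We study the average $\bar r_T^\varepsilon=\mathbb E[\log S_\varepsilon(\mathbf X^T)]$, where $\mathbf X_1,\dots,\mathbf X_T$ are independent and uniform on $\mathcal B_d$.

### A. Related Work

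The proof in [1] expresses each supremum in (2) by Fourier inversion. It then estimates a $2d$-dimensional oscillatory integral region by region, using van der Corput type bounds and eigenvalue asymptotics obtained from the Mellin transform. The second moment needs a further regularization, and its proof is written out for $d=1$. Drmota, Jacquet and Szpankowski [2] recently carried the Fourier method to other link functions, including probit, and to $\varepsilon=\Omega(T^{-2}\log^9T)$. We know of no other proof of the theorem. Bounds on the regret for very large or unrestricted weights, without the constant term, appear in [5], [6].

Our strategy is the classical one for compact parameter sets: compare the maximum likelihood with the Jeffreys mixture by Laplace's method [7], [8]. Its penalized form is known as normalized maximum likelihood with *luckiness* [9, Ch. 11]. Noncompact one-dimensional families are examined in [10], and the Jeffreys integral of logistic regression in [11]. The classical theorems do not apply directly here, because the relevant weights grow with $T$ and the Fisher information degenerates as they do.

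Several ingredients are also known, and we reprove what we use. Lemma 1(i) is Bach's self-concordance inequality [12, Prop. 1]. The case $\rho=0$ of (14) is a Gaussian-prior regret bound in the manner of Kakade and Ng [13]. The orders $\|\mathbf w\|^{-3}$ and $\|\mathbf w\|^{-1}$ of the eigenvalues of the Fisher information appear in [1]. They also underlie the bounds on empirical logistic Hessians in [14].

### B. Summary of Contributions

We prove both parts of [1, Theorem 1] for all $d\ge1$, with an error exponent that does not depend on $d$. We show that the Shtarkov sum itself is close to the main term for all but a very unlikely set of designs. The mean, the second moment and the average regret then follow together, and no moment has to be computed.

The proof consists of identity (6), Section III, and two short lemmas proved in the Appendix. Section IV is an optional extension to smaller $\varepsilon$.

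## II. Main Results

We abbreviate $y^T$ to $y$ and $S_\varepsilon(\mathbf x^T)$ to $S$. We write $\tau$ for transposition, $\mathbf x\otimes\mathbf x=\mathbf x\mathbf x^\tau$, and $\preceq$ for the positive semidefinite order. Let $q(s)=p(s)p(-s)\le1/4$ and

$$F_y(\mathbf w)=P(y|\mathbf x^T,\mathbf w)e^{-\varepsilon\|\mathbf w\|^2},\qquad\text{so that}\qquad\sum_yF_y(\mathbf w)=e^{-\varepsilon\|\mathbf w\|^2}.\tag{3}$$

Since $-(\log p)''=q$ is even, the Hessian of $-\log F_y$ is the same for every $y$, namely

$$\mathbf H(\mathbf w)=T\hat{\mathbf B}(\mathbf w)+2\varepsilon\mathbf I,\qquad\hat{\mathbf B}(\mathbf w)=\frac1T\sum_{t=1}^Tq(\langle\mathbf x_t,\mathbf w\rangle)\,\mathbf x_t\otimes\mathbf x_t.\tag{4}$$

Thus $F_y$ is log-concave and attains its maximum $M_y$ at a unique point $\mathbf w_y$. With $\mathbf X$ uniform on $\mathcal B_d$, put

$$\bar{\mathbf B}(\mathbf w)=\mathbb E[q(\langle\mathbf X,\mathbf w\rangle)\,\mathbf X\otimes\mathbf X],\qquad C_d(\varepsilon)=\int_{\mathbb R^d}\sqrt{\det\bar{\mathbf B}(\mathbf w)}\,e^{-\varepsilon\|\mathbf w\|^2}d\mathbf w.\tag{5}$$

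Finally, define the unnormalized Jeffreys mixture

$$Z_y=\int_{\mathbb R^d}F_y(\mathbf w)g(\mathbf w)\,d\mathbf w,\qquad g(\mathbf w)=\sqrt{\det\frac{T\bar{\mathbf B}(\mathbf w)}{2\pi}}\le T^{d/2}.$$

By (2) and (3), for every design,

$$S=\sum_yM_y\qquad\text{and}\qquad J:=\Big(\frac T{2\pi}\Big)^{d/2}C_d(\varepsilon)=\sum_yZ_y.\tag{6}$$

Comparing these two sums gives the main theorem of [1].

**Theorem 1.** *Fix $d\ge1$, $c_0>0$ and $0<\beta<1/8$, and let the features be independent and uniform on $\mathcal B_d$. As $T\to\infty$, the following hold uniformly for $c_0T^{-1/2}\le\varepsilon\le T^{1-\beta}$.*

(i) *The average Shtarkov sum is*

$$\mathbb E[S]=\Big(\frac T{2\pi}\Big)^{d/2}C_d(\varepsilon)\,\big(1+O(T^{-\beta})\big).\tag{7}$$

(ii) *The second moment and the average regret satisfy*

$$\mathbb E[S^2]=\mathbb E[S]^2\big(1+O(T^{-\beta})\big),\qquad\bar r_T^\varepsilon=(\log\mathbb E[S])\big(1+O(T^{-\beta})\big),\tag{8}$$

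$$\bar r_T^\varepsilon=\frac d2\log\frac T{2\pi}+\log C_d(\varepsilon)+O(T^{-\beta}).\tag{9}$$

The statement in [1] is aimed at fixed or vanishing $\varepsilon$ and gives no upper limit on $\varepsilon$. A limit of the above form is necessary, as Remark 1 shows. Also, the factor $2\pi$ in (9) is forced by (7), although it is omitted in [1, Eq. (23)].

The method reaches well below $T^{-1/2}$.

**Theorem 2.** *Uniformly for $T^{-2}\log^7T\le\varepsilon\le1$, formulas (7)–(9) hold with $T^{-\beta}$ replaced by*

$$\delta=\varepsilon^{-1/4}T^{-1/2}\log^{3/2}T.$$

For the logistic function this includes the small values of $\varepsilon$ treated in [2]. At the lower end of the range our error is only a negative power of $\log T$, whereas [2, Prop. 2] states a negative power of $T$.

The growth rate found in [1] for $\alpha\le1/2$, and in [2] for $\alpha<2$, follows quickly.

**Corollary 1.** *If $d\ge3$ and $\varepsilon=\Theta(T^{-\alpha})$ with $0<\alpha<2$, then*

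$$\bar r_T^\varepsilon=\Big(\Big(\frac12+\frac\alpha4\Big)d-\frac\alpha2\Big)\log T+O(1).$$

*Proof.* Choose coordinates with $\mathbf w=\rho\mathbf e_1$, $\rho\ge0$. By symmetry $\bar{\mathbf B}(\mathbf w)$ is diagonal. Its first diagonal entry and its other $d-1$ diagonal entries are positive constant multiples of

$$\int_{-1}^1q(\rho t)t^2(1-t^2)^{\frac{d-1}2}dt\qquad\text{and}\qquad\int_{-1}^1q(\rho t)(1-t^2)^{\frac{d+1}2}dt,$$

respectively. The substitution $s=\rho t$ shows that these are $\Theta((1+\rho)^{-3})$ and $\Theta((1+\rho)^{-1})$. So $\det\bar{\mathbf B}(\mathbf w)=\Theta((1+\rho)^{-d-2})$, and polar coordinates give $C_d(\varepsilon)=\Theta(\varepsilon^{-(d-2)/4})$. Now apply (9), using Theorem 2 if $\alpha>1/2$. □

## III. Proof of Theorem 1

The plan is to split the two sums in (6) according to the size of $\mathbf w_y$. Label sequences with large $\mathbf w_y$ contribute almost nothing to either sum. For the others, $Z_y$ is close to $M_y$ provided that $\mathbf H$ is close to $T\bar{\mathbf B}$. Since $\mathbf H$ does not depend on $y$, one concentration bound serves all label sequences.

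Throughout, $T$ is large and $T^{-2}\le\varepsilon\le T$. Implied constants do not depend on $T$, $\varepsilon$, $y$ or the design. A quantity is *negligible* if it is $O(T^{-m})$ for every fixed $m$; an example is $T^{O(1)}e^{-c\log^2T}$ with $c>0$. For positive semidefinite matrices we write

$$\mathbf A\approx_\eta\mathbf A'\qquad\text{if}\qquad e^{-\eta}\mathbf A'\preceq\mathbf A\preceq e^\eta\mathbf A'.$$

The errors $\eta$ add when such relations are chained. The next two lemmas are proved in the Appendix.

**Lemma 1.** *For all $\mathbf w,\mathbf u\in\mathbb R^d$:*

(i) $\hat{\mathbf B}(\mathbf w+\mathbf u)\approx_{\|\mathbf u\|}\hat{\mathbf B}(\mathbf w)$ *and* $\bar{\mathbf B}(\mathbf w+\mathbf u)\approx_{\|\mathbf u\|}\bar{\mathbf B}(\mathbf w)$;

(ii) $\bar{\mathbf B}(\mathbf w)\succeq c_d(1+\|\mathbf w\|)^{-3}\mathbf I$, *where* $c_d=q(1)/(d+2)$.

**Lemma 2.** *Let $0<r\le T^2$ and $\kappa\ge1$ be such that $\theta:=\sqrt{\kappa/T}\,\log T\le1/(2d)$ and*

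$$q(\langle\mathbf x,\mathbf w\rangle)\,\mathbf x\otimes\mathbf x\preceq\kappa\bar{\mathbf B}(\mathbf w)\qquad\text{for all }\mathbf x\in\mathcal B_d,\ \|\mathbf w\|\le r.\tag{10}$$

*Then, outside an event of negligible probability, $\hat{\mathbf B}(\mathbf w)\approx_{O(\theta)}\bar{\mathbf B}(\mathbf w)$ simultaneously for all $\|\mathbf w\|\le r$.*

Define a cutoff radius and a family of ellipsoids by

$$R=\varepsilon^{-1/2}\log T,\qquad\mathcal E(\mathbf w)=\{\mathbf u:\ T\,\mathbf u^\tau\bar{\mathbf B}(\mathbf w)\mathbf u\le\log^2T\}.\tag{11}$$

Call a design *$\eta$-regular* if, for all $\|\mathbf w\|\le R$ and $\mathbf u\in\mathcal E(\mathbf w)$,

$$\mathbf H(\mathbf w+\mathbf u)\approx_\eta T\bar{\mathbf B}(\mathbf w)\qquad\text{and}\qquad\bar{\mathbf B}(\mathbf w+\mathbf u)\approx_\eta\bar{\mathbf B}(\mathbf w).\tag{12}$$

**Proposition 1.** *Every design satisfies $1\le S\le2(4T/\varepsilon)^{d/2}$. If the design is $\eta$-regular with $1/T\le\eta\le1$, then $S=Je^{O(\eta)}$.*

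Parts A–C prove this deterministic statement. Parts D and E deduce Theorem 1.

**A: The case $\|\mathbf w_y\|\ge R$.** By (4), $2\varepsilon\mathbf I\preceq\mathbf H\preceq4T\mathbf I$ everywhere. Taylor's formula for $\log F_y$ at its maximum gives

$$M_ye^{-2T\|\mathbf u\|^2}\le F_y(\mathbf w_y+\mathbf u)\le M_ye^{-\varepsilon\|\mathbf u\|^2}\qquad(\mathbf u\in\mathbb R^d).\tag{13}$$

Integrate the left inequality over the set $\langle\mathbf u,\mathbf w_y\rangle\ge0$. This set contains a half-space through the origin, and $\|\mathbf w_y+\mathbf u\|\ge\|\mathbf w_y\|$ on it. We obtain

$$M_y\le2\Big(\frac{2T}\pi\Big)^{d/2}\int_{\|\mathbf w\|\ge\|\mathbf w_y\|}F_y(\mathbf w)\,d\mathbf w.$$

Summing and using (3), we get for every $\rho\ge0$

$$\sum_{y:\,\|\mathbf w_y\|\ge\rho}M_y\le2\Big(\frac{2T}\pi\Big)^{d/2}\int_{\|\mathbf w\|\ge\rho}e^{-\varepsilon\|\mathbf w\|^2}d\mathbf w\le2\Big(\frac{4T}\varepsilon\Big)^{d/2}e^{-\varepsilon\rho^2/2}.\tag{14}$$

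The choice $\rho=0$ gives the upper bound on $S$. The lower bound is $S\ge\sum_yF_y(\mathbf 0)=1$.

For $\rho=R$ the right side of (14) is negligible. The right inequality in (13) gives $Z_y\le(\pi T/\varepsilon)^{d/2}M_y$. Hence the sequences with $\|\mathbf w_y\|\ge R$ contribute a negligible amount to both $S$ and $J$.

**B: The case $\|\mathbf w_y\|<R$.** Suppose that the design is $\eta$-regular, and write $\mathbf A=T\bar{\mathbf B}(\mathbf w_y)$ and $\mathcal E=\mathcal E(\mathbf w_y)$. For $\mathbf u\in\mathcal E$, Taylor's formula and (12) give

$$M_y\exp\big(-\tfrac12e^\eta\,\mathbf u^\tau\mathbf A\mathbf u\big)\le F_y(\mathbf w_y+\mathbf u)\le M_y\exp\big(-\tfrac12e^{-\eta}\,\mathbf u^\tau\mathbf A\mathbf u\big).\tag{15}$$

By (12) we also have $g(\mathbf w_y+\mathbf u)=e^{O(\eta)}\sqrt{\det(\mathbf A/2\pi)}$ on $\mathcal E$. If $\mathbf N$ is a standard Gaussian vector and $\lambda=e^{\pm\eta}$, then

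$$\sqrt{\det(\mathbf A/2\pi)}\int_{\mathcal E}e^{-\lambda\mathbf u^\tau\mathbf A\mathbf u/2}\,d\mathbf u=\lambda^{-d/2}\,\mathbb P\big[\|\mathbf N\|^2\le\lambda\log^2T\big]=e^{O(\eta)},$$

because the Gaussian tail is negligible. So the region $\mathbf w_y+\mathcal E$ contributes $M_ye^{O(\eta)}$ to $Z_y$.

On the boundary of $\mathcal E$, (15) gives $F_y(\mathbf w_y+\mathbf u)\le M_ye^{-(\log^2T)/6}$. By log-concavity $F_y$ decreases along each ray from $\mathbf w_y$, so the same bound holds outside $\mathcal E$. Its geometric mean with the right inequality in (13) is

$$F_y(\mathbf w_y+\mathbf u)\le M_y\,e^{-(\log^2T)/12}\,e^{-\varepsilon\|\mathbf u\|^2/2}\qquad(\mathbf u\notin\mathcal E).$$

The rest of $Z_y$ is therefore at most $M_y(2\pi T/\varepsilon)^{d/2}e^{-(\log^2T)/12}$, a negligible multiple of $M_y$. We conclude that

$$Z_y=M_ye^{O(\eta)}.\tag{16}$$

**C: The whole range.** Sum (16) over the sequences with $\|\mathbf w_y\|<R$. By (6) and Part A, we get $J-\nu=(S-\nu')e^{O(\eta)}$ with $\nu,\nu'$ negligible. Since $S\ge1$ and $\eta\ge1/T$, this yields $S=Je^{O(\eta)}$ and proves Proposition 1. □

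**D: Random designs are regular.** Now let $c_0T^{-1/2}\le\varepsilon\le T^{1-\beta}$, so that $R=O(T^{1/4}\log T)$. Take $r=R+1$ and $\kappa=(R+2)^3/c_d$. Then

$$\theta=\sqrt{\kappa/T}\,\log T=O(T^{-1/8}\log^{5/2}T),\qquad\frac{\varepsilon\kappa}T=O\Big(\frac{\varepsilon+R\log^2T}T\Big),$$

and both quantities are $O(T^{-\beta})$. By Lemma 1(ii), $\mathbf I\preceq\kappa\bar{\mathbf B}(\mathbf w)$ for $\|\mathbf w\|\le r$. This has three consequences for such $\mathbf w$.

1. Condition (10) holds. So, outside one event of negligible probability, $\hat{\mathbf B}(\mathbf w)\approx_{O(\theta)}\bar{\mathbf B}(\mathbf w)$.
2. The penalty term in (4) satisfies $2\varepsilon\mathbf I\preceq(2\varepsilon\kappa/T)\,T\bar{\mathbf B}(\mathbf w)$.
3. Every $\mathbf u\in\mathcal E(\mathbf w)$ has $\|\mathbf u\|\le\theta\le1$. So $\bar{\mathbf B}(\mathbf w+\mathbf u)\approx_\theta\bar{\mathbf B}(\mathbf w)$ by Lemma 1(i).

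Outside the exceptional event, the first two items give $\mathbf H\approx_{O(T^{-\beta})}T\bar{\mathbf B}$ on the ball of radius $R+1$. Together with the third, this proves (12) with $\eta$ a constant multiple of $T^{-\beta}$.

**E: Averaging over the features.** Clearly $J\le(\pi T/\varepsilon)^{d/2}$. Restricting the integral in (5) to $\|\mathbf w\|\le\min(1,\varepsilon^{-1/2})$ and using Lemma 1(ii) gives $J=\Omega(\min(T,T/\varepsilon)^{d/2})$, so $J\to\infty$.

By the first part of Proposition 1, both $S/J$ and $|\log(S/J)|$ are therefore at most $T^{O(1)}$ for every design. The exceptional event of Part D thus has a negligible effect on the expectations below. Outside it, $S/J=e^{O(\eta)}$. Hence

$$\mathbb E[S]=J(1+O(\eta)),\qquad\mathbb E[S^2]=J^2(1+O(\eta)),\qquad\mathbb E[\log S]=\log J+O(\eta).$$

Since $\eta=O(T^{-\beta})$ and $\log J\to\infty$, formulas (7)–(9) follow. This proves Theorem 1. □

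**Remark 1.** Formula (7) can hold with a positive exponent only if $\varepsilon/T$ is bounded by a negative power of $T$. Indeed, $\bar{\mathbf B}\preceq\mathbf I/4$ gives $J\le(T/(8\varepsilon))^{d/2}$, so for $\varepsilon\ge T$ formula (7) contradicts $S\ge1$.

For $1\le\varepsilon\le T$, replace $\bar{\mathbf B}$ by $\bar{\mathbf B}+(2\varepsilon/T)\mathbf I$ in $g$, (11) and (12), and let $J'$ be the resulting value of $\sum_yZ_y$. Parts A–C are unchanged, and item 2 of Part D is no longer needed. Hence $\mathbb E[S]=J'(1+O(T^{-1/9}))$. The claim follows because $J'\ge(1+8\varepsilon/T)^{d/2}J$.

## IV. Proof of Theorem 2

Here $R\ge1$ and $\delta=\sqrt{R/T}\,\log T\le(\log T)^{-1/4}$. Proposition 1 and Part E apply unchanged. It therefore suffices to show that the design is $O(\delta)$-regular outside an event of negligible probability. The gain comes from the fact that $\bar{\mathbf B}(\mathbf w)$ is as small as $\|\mathbf w\|^{-3}$ in only one direction.

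Choose coordinates and the matrix $\mathbf D$ as in (A-1) of the Appendix. For $\mathbf x\in\mathcal B_d$ put $s=\langle\mathbf x,\mathbf w\rangle$. Then $\mathbf D^{-1}\mathbf x=\mathbf x+s\mathbf e_1$ has norm at most $1+|s|$. The Cauchy–Schwarz inequality and (A-1) give, for every $\mathbf v\in\mathbb R^d$,

$$\langle\mathbf x,\mathbf v\rangle^2\le(1+|s|)^2\|\mathbf D\mathbf v\|^2\le c_d^{-1}(1+\|\mathbf w\|)(1+|s|)^2\,\mathbf v^\tau\bar{\mathbf B}(\mathbf w)\mathbf v.\tag{17}$$

**A: The Hessian.** Since $q(s)(1+|s|)^2$ is bounded, (17) gives (10) with $r=2R$ and $\kappa=O(R)$. Thus Lemma 2 applies with $\theta=O(\delta)$. For $\|\mathbf w\|\le2R$, Lemma 1(ii) and the identity $\varepsilon R^3/T=\delta^2$ give $2\varepsilon\mathbf I\preceq O(\delta^2)\,T\bar{\mathbf B}(\mathbf w)$. Hence, outside an event of negligible probability,

$$\mathbf H(\mathbf w)\approx_{O(\delta)}T\bar{\mathbf B}(\mathbf w)\qquad\text{for all }\|\mathbf w\|\le2R.\tag{18}$$

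**B: The variation of $\bar{\mathbf B}$.** Let $\|\mathbf w\|\le R$ and $\mathbf u\in\mathcal E(\mathbf w)$. Lemma 1(ii) gives $\|\mathbf u\|=O(\delta R)$, so $\|\mathbf w+\mathbf u\|\le2R$ for large $T$.

By (17), $|\langle\mathbf x,\mathbf u\rangle|\le O(\delta)(1+|s|)$, which is at most $(1+|s|)/2$ for large $T$. Since $|q'(\xi)|\le q(\xi)\le e^{-|\xi|}$, the mean value theorem yields

$$|q(s+\langle\mathbf x,\mathbf u\rangle)-q(s)|\le O(\delta)(1+|s|)e^{-|s|/2}.$$

Multiply by (17) and average over $\mathbf x$:

$$\big|\mathbf v^\tau\big(\bar{\mathbf B}(\mathbf w+\mathbf u)-\bar{\mathbf B}(\mathbf w)\big)\mathbf v\big|\le O(\delta)\,(1+\|\mathbf w\|)\,\mathbb E\big[(1+|s|)^3e^{-|s|/2}\big]\;\mathbf v^\tau\bar{\mathbf B}(\mathbf w)\mathbf v.$$

The function $(1+|s|)^3e^{-|s|/2}$ is bounded and integrable. Also, $s$ is $\|\mathbf w\|$ times the first coordinate of $\mathbf X$, which has a bounded density. The expectation is therefore $O(1/(1+\|\mathbf w\|))$, and $\bar{\mathbf B}(\mathbf w+\mathbf u)\approx_{O(\delta)}\bar{\mathbf B}(\mathbf w)$. Combined with (18) at $\mathbf w+\mathbf u$, this gives (12) with $\eta=O(\delta)$. □

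## V. Conclusion

The precise regularized regret with unbounded weights follows from the same comparison with the Jeffreys mixture as in the compact case. The penalty confines both sums to weights of norm at most $\varepsilon^{-1/2}\log T$. In that ball the log-likelihood is, with overwhelming probability, nearly quadratic on the scale that Laplace's method requires.

The argument uses the fact that the logistic Hessian does not depend on the labels. The other link functions of [2] lack this property, and we have not treated them. The range $\varepsilon=O(T^{-2})$ is also outside the reach of these estimates.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (i) We have $|(\log q)'|=|1-2p|\le1$, and $|\langle\mathbf x,\mathbf u\rangle|\le\|\mathbf u\|$ on $\mathcal B_d$. So replacing $\mathbf w$ by $\mathbf w+\mathbf u$ multiplies each weight $q(\langle\mathbf x,\mathbf w\rangle)$ by a factor between $e^{-\|\mathbf u\|}$ and $e^{\|\mathbf u\|}$.

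(ii) Choose orthonormal coordinates with $\mathbf w=\|\mathbf w\|\mathbf e_1$. Let $a=1/(1+\|\mathbf w\|)$ and $\mathbf D=\operatorname{diag}(a,1,\dots,1)$. The ellipsoid $\mathbf D\mathcal B_d$ lies in $\mathcal B_d$. On it $|\langle\mathbf x,\mathbf w\rangle|\le1$, so $q(\langle\mathbf x,\mathbf w\rangle)\ge q(1)$. Restrict the integral defining $\bar{\mathbf B}(\mathbf w)$ to this ellipsoid and change variables. Since $\mathbb E[\mathbf X\otimes\mathbf X]=\mathbf I/(d+2)$, we get

$$\bar{\mathbf B}(\mathbf w)\succeq q(1)\,(\det\mathbf D)\,\mathbf D\,\mathbb E[\mathbf X\otimes\mathbf X]\,\mathbf D=c_d\,a\,\mathbf D^2\succeq c_d\,a^3\,\mathbf I.\tag{A-1}$$

□

*Proof of Lemma 2.* We use Bernstein's inequality [15, Ch. 2]: if $\xi_1,\dots,\xi_T$ are i.i.d. with mean $\mu$, variance at most $\sigma^2$, and $|\xi_t-\mu|\le b$, then

$$\mathbb P\Big[\Big|\frac1T\sum_{t=1}^T\xi_t-\mu\Big|>\theta\Big]\le2\exp\Big(-\frac{T\theta^2}{2\sigma^2+2b\theta/3}\Big).$$

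Fix $\mathbf w$ with $\|\mathbf w\|\le r$ and set

$$\mathbf G_t=q(\langle\mathbf X_t,\mathbf w\rangle)\,\bar{\mathbf B}(\mathbf w)^{-1/2}(\mathbf X_t\otimes\mathbf X_t)\,\bar{\mathbf B}(\mathbf w)^{-1/2}.$$

Then $\mathbb E[\mathbf G_t]=\mathbf I$, and $0\preceq\mathbf G_t\preceq\kappa\mathbf I$ by (10). So the entries $G_{ij}$ of $\mathbf G_t$ satisfy $|G_{ij}|\le\kappa$ and $\mathbb E[G_{ij}^2]\le\mathbb E[G_{ii}G_{jj}]\le\kappa$.

Apply Bernstein's inequality to each entry with $\sigma^2=\kappa$ and $b=2\kappa$. With probability at least $1-2d^2e^{-(\log^2T)/4}$, all entries of $T^{-1}\sum_t\mathbf G_t-\mathbf I$ have absolute value at most $\theta$. This matrix then has operator norm at most $d\theta\le1/2$, which implies $\hat{\mathbf B}(\mathbf w)\approx_{2d\theta}\bar{\mathbf B}(\mathbf w)$.

The ball of radius $r$ has a $(1/T)$-net of $T^{O(1)}$ points. By a union bound, the last relation holds at all of them outside an event of negligible probability. Lemma 1(i) extends it to the whole ball with error $2d\theta+2/T=O(\theta)$. □
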